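\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tk}{\tilde{k}}
\newcommand{\tphi}{\tilde{\phi}}
\DeclareMathOperator{\tr}{tr}

\title{Brownian Random Features:\\ Minimum Variance and Sharp Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features and their orthogonal variants estimate the Gaussian kernel by an inner product in $\R^D$. We ask how accurate such an estimate can be when the feature map is arbitrary. For inputs in Hilbert space we give the exact answer. Using a Brownian motion on the sphere driven linearly by the input, we construct an unbiased unit-norm map whose variance at distance $z$ is $\frac1D+(1-\frac1D)e^{-z^2D/(D-1)}-e^{-z^2}$. We prove that no unbiased unit-norm map does better, for any $D$ and any $z$. For $D>2$ this variance is below that of Fourier features at every positive distance, by a factor approaching two for nearby points. Biased, unnormalized or asymmetric maps gain at most a factor $1+O(D^{-1/3})$, and a discrete version approaches the optimum at essentially the cost of Fourier features. For inputs in $\R^d$ with $d^{L-1}\ll D\ll d^L$, we show that the least possible mean squared error is $\Pr(\mathrm{Poisson}(z^2)\ge 2L)/D$ up to an asymptotic factor of at most two. Full blocks of orthogonal random features are within this factor of every feature map as long as $D=o(d^2)$.
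\end{abstract}

\section{Introduction}

Random features, proposed by \citet{rahimi}, replace a kernel by the inner product of two short random vectors, and so turn a kernel method into a linear one (see \citealp{liu} for a survey). The length $D$ of these vectors governs the cost of everything done afterwards. Much of the literature therefore seeks the smallest error for a given $D$.

For the Gaussian kernel $k(x,y):=e^{-\|x-y\|^2/2}$ on $\R^d$, random Fourier features (RFF) take $D=2p$ and
\begin{equation}\label{eq:rff}
\tphi(x):=\frac1{\sqrt p}\big(\cos(w_j^\top x),\sin(w_j^\top x)\big)_{j\le p},\qquad
\tk(x,y):=\tphi(x)^\top\tphi(y)=\frac1p\sum_{j=1}^p\cos(w_j^\top(x-y)),
\end{equation}
with independent frequencies $w_j\sim\mathcal N(0,\mathrm{Id})$.

Orthogonal random features (ORF) keep the Gaussian marginals and make the frequencies orthogonal within blocks of size at most $d$. \citet{yu} found that this lowers the variance. \citet{choromanski} extended the analysis to other radial kernels and obtained an asymptotic optimality result within a class of Fourier estimators. \citet{demni} computed the mean and the variance exactly, in terms of Bessel functions, when the frequencies are the columns of a Haar matrix. Other works use quadrature rules \citep{munkhoeva}, exponential basis functions \citep{likhosherstov} or simplex configurations \citep{reid23}. \citet{reid25} cast the search for the best coupling as an optimal transport problem, and solved it for the norms of two orthogonal frequencies (at small distances in the Fourier case).

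Each of these results concerns a chosen family of maps. Behind them lies a single question: \emph{what is the least error of any random feature map of size $D$, and which map attains it?} The lower bounds we know for general maps \citep{chen,mahabadi} give orders of magnitude, so they cannot separate RFF from ORF or either one from the optimum. Our contributions are as follows.
\begin{itemize}
\item We introduce Brownian random features (BRF) and compute their variance. For $D>2$ it is strictly smaller than that of RFF. Unlike the gain from orthogonality, this gain does not vanish as $d\to\infty$.
\item We prove that on Hilbert space BRF have exactly the minimum variance among unbiased unit-norm maps, for every $D$ and at all distances simultaneously. They are asymptotically minimax among all maps. A discrete version approaches them at essentially the cost of RFF.
\item In $\R^d$ we determine the minimax error asymptotically when $1\ll D\ll d$, and within a factor of two in every regime $d^{L-1}\ll D\ll d^L$. This gives ORF a guarantee against arbitrary competitors.
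\item For all scale mixtures of Gaussian kernels on Hilbert space, we determine the minimum variance within an asymptotic factor of $1.21$.
\end{itemize}

Section~\ref{sec:notation} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:num} tabulates the constants, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:notation}

The input space is $\R^d$ or the Hilbert space $\ell^2$. A \emph{feature map of size $D\ge2$} is a pair of $\R^D$-valued random fields $\tphi,\tilde\psi$ on this space, with any joint law and no regularity assumption. We identify it with the estimator $\tk(x,y):=\tphi(x)^\top\tilde\psi(y)$. It is \emph{unbiased} if $\E[\tk(x,y)]=k(x,y)$ for all $x,y$. It is \emph{normalized} if $\tilde\psi=\tphi$ and $\|\tphi(x)\|=1$ almost surely for each $x$. RFF and ORF have both properties. We write $V$ for the variance and define the \emph{risk}
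\[
\mathcal R(\tk,z):=\sup_{\|x-y\|\le z}\E\big[(\tk(x,y)-k(x,y))^2\big].
\]
The supremum runs over all locations, so this is a measure for maps chosen without knowledge of the data. Throughout, $s:=z^2$.

Let $N_s$ be a Poisson variable with mean $s$. For integers $L\ge1$ put
\[
\alpha_L(s):=\Pr(N_s\ge2L),\qquad \beta_L(s):=2\Pr(N_s\ge 2L,\ N_s\text{ even}).
\]
Then $\beta_L\le2\alpha_L$, and both tend to $1$ as $s\to\infty$. In particular,
\[
\alpha_1(s)=1-(1+s)e^{-s},\qquad \beta_1(s)=(1-e^{-s})^2,\qquad \beta_2(s)=\beta_1(s)-s^2e^{-s}.
\]
By ORF we mean \eqref{eq:rff} with independent blocks of $b:=\min(p,d)$ columns of Haar orthogonal matrices, multiplied by independent $\chi_d$ lengths. Here $p\le d$ or $p$ is a multiple of $d$. We recall the known variances.

\begin{theorem}[Variance of RFF and ORF; \citealp{yu}]\label{th:known}
Both maps are unbiased, and for $\|x-y\|^2=s$,
\[
D\,V[\tk_{RFF}(x,y)]=\beta_1(s),\qquad D\,V[\tk_{ORF}(x,y)]=\beta_1(s)+2(b-1)C_d(s),
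\]
where $C_d(s)=-s^2e^{-s}/(2d)+O(d^{-2})$ uniformly for bounded $s$.
\end{theorem}
\begin{proof}
See \citet[Lemma 1 and the proof of Theorem 1]{yu}; $C_d$ is the covariance of two cosines in one block. We check the uniform expansion. The vectors $w_1\pm w_2$ are rotation invariant with $\chi_{2d}$ length. Averaging the Bessel series of \citet{demni} over this length gives
\[
C_d(s)+e^{-s}=\sum_{n\ge0}\frac{(-s)^n}{n!}\prod_{j=0}^{n-1}\frac{d+j}{d+2j},
\]
and the product equals $1-n(n-1)/(2d)+O(n^4/d^2)$ uniformly in $n$.
\end{proof}

Finally, let $G_n$ be the Gegenbauer polynomials of the sphere $S^{D-1}$, with $G_n(1)=1$, and let $\lambda_n:=n(n+D-2)/(D-1)$. Thus $G_1(t)=t$ and $G_2(t)=(Dt^2-1)/(D-1)$. We use the classical facts that on $[-1,1]$
\begin{equation}\label{eq:gegen}
(1-t^2)G_n''-(D-1)tG_n'=-(D-1)\lambda_nG_n,\qquad |G_n|\le1,\qquad |G_n'|\le\lambda_n,
\end{equation}
and that $G_n(u^\top v)$ is a positive semidefinite kernel on $S^{D-1}$ \citep{schoenberg42}.

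\section{Main results}\label{sec:main}

Let $B^1,B^2,\dots$ be independent Brownian motions in the skew-symmetric $D\times D$ matrices, whose entries above the diagonal are independent with variance $t/(D-1)$ at time $t$. For $x\in\ell^2$ put $B^x:=\sum_ix_iB^i$, and solve the linear It\^o equation
\begin{equation}\label{eq:sde}
dX^x_t=dB^x_t\,X^x_t-\tfrac12\|x\|^2X^x_t\,dt,\qquad X_0^x=e_1 .
\end{equation}
The \emph{Brownian random features} of $x$ are $\tphi_{BRF}(x):=X_1^x$. For a fixed $x$, \eqref{eq:sde} is the standard construction of spherical Brownian motion from infinitesimal rotations. What matters here is that all inputs share the same noise. For $D=2$ the rotations commute, and one recovers RFF with a single frequency.

\begin{theorem}[Bias and variance of BRF]\label{th:brf}
The map $\tk_{BRF}$ is normalized and unbiased. For $\|x-y\|^2=s$, we have $\E[G_n(\tk_{BRF}(x,y))]=e^{-\lambda_ns/2}$ for all $n$, and
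\begin{equation}\label{eq:VD}
V[\tk_{BRF}(x,y)]=V_D(s):=\frac1D+\Big(1-\frac1D\Big)e^{-sD/(D-1)}-e^{-s}\ \le\ \frac{\alpha_1(s)}{D-1}.
\end{equation}
The function $V_D$ is increasing, and $V_D(s)<\beta_1(s)/D$ for all $D>2$ and $s>0$.
\end{theorem}
\begin{proof}[Sketch of proof]
By It\^o's formula, $(X_t^x)^\top X_t^y$ is a one-dimensional diffusion that depends only on $s$ and has the $G_n$ as eigenfunctions. See Appendix~\ref{app:brf}.
\end{proof}

As $s\to0$, $V_D(s)\sim s^2/(2D-2)$, against $s^2/D$ for RFF. If $D=o(d)$, Theorem~\ref{th:known} shows that ORF have asymptotically the variance of RFF, so BRF improve on both by the same factor. There is also a non-asymptotic comparison. The variance of a full block is non-negative, so $2(d-1)C_d\ge-\beta_1$, and hence $D\,V[\tk_{ORF}]\ge\beta_1(s)(d-p)/(d-1)$ for $p\le d$. Comparing the coefficients of $s^2$ shows that BRF beat ORF at small distances whenever $4\le D<d$.

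\begin{remark}
No coupling of the frequencies in \eqref{eq:rff} achieves this gain when $D=o(d)$. Draw $\zeta=x-y$ from $\mathcal N(0,\frac sd\mathrm{Id})$. For fixed $w,w'$, the covariance of $\cos(w^\top\zeta)$ and $\cos(w'^\top\zeta)$ is
\[
e^{-s(\|w\|^2+\|w'\|^2)/(2d)}\big(\cosh(s\,w^\top w'/d)-1\big)\ge0 .
\]
Keep only the diagonal terms and subtract the variance of $e^{-\|\zeta\|^2/2}$, which is at most $s^2/(2d)$. The mean squared error of any coupling, averaged over $\zeta$, is then at least
\[
\frac1D\,\E[\beta_1(s\|w_1\|^2/d)]-\frac{s^2}{2d}=\frac{\beta_1(s)-o(1)}D .
\]
\end{remark}

The gain extends to the tails of the kernel distance, which \citet{chen} studied for RFF.

\begin{proposition}\label{prop:tail}
For $x\ne y$ let $Y:=\|\tphi_{BRF}(x)-\tphi_{BRF}(y)\|^2/(2-2k(x,y))$. Then for $0<\varepsilon<1$,
\[
\Pr(|Y-1|\ge\varepsilon)\le2\exp\big(-(D-1)(\varepsilon^2/4-\varepsilon^3/6)\big).
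\]
\end{proposition}
\begin{proof}[Sketch of proof]
The moment generating function of $Y$ is at most that of $\chi^2_{D-1}/(D-1)$. See Appendix~\ref{app:tail}.
\end{proof}

For RFF, the same ratio tends in law to $\chi^2_p/p$ as $z\to0$, which has only $D/2$ degrees of freedom. Our central result is that BRF cannot be improved.

\begin{theorem}[Optimality of BRF]\label{th:opt}
Let $\tk$ be any feature map of size $D$ on $\ell^2$, and let $z>0$.
\begin{enumerate}
\item[(i)] If $\tk$ is normalized and unbiased, then
\[
\sup_{\|x-y\|=z}V[\tk(x,y)]\ \ge\ V_D(s).
\]
More generally, among such maps BRF minimize $\sup_{\|x-y\|=z}\E[f(\tk(x,y))]$ for every $f=\sum_nf_nG_n$ with $f_n\ge0$ and $\sum_nf_n<\infty$.
\item[(ii)] If $\tk$ is unbiased, then $\mathcal R(\tk,z)\ge\alpha_1(s)/D\ge(1-1/D)V_D(s)$.
\item[(iii)] In all cases, $\mathcal R(\tk,z)\ge(1-7D^{-1/3})\,\alpha_1(s)/D$.
\end{enumerate}
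For a sequence of maps of size $D$ on $\R^d$, the same bounds hold for the lower limit as $d\to\infty$.
\end{theorem}
\begin{proof}[Sketch of proof]
We test $\tk$ on the endpoints of a random walk on a scaled hypercube. For (i), Jensen's inequality bounds the mean of $G_n(\tk)$ after many steps by its mean after two steps, which unbiasedness controls. For (ii) and (iii), we split the error into orthogonal interactions between adjacent stretches of the walk, at every scale. Each interaction of $\tk$ is a matrix of rank at most $D$ whose trace is dictated by the kernel, so its norm cannot be small. The contributions add up to $\alpha_1(s)/D$. See Appendices~\ref{app:rank} and~\ref{app:opt}.
\end{proof}

The functions in (i) include $t^j$ and $e^{\theta t}$ with $\theta\ge0$. Thus one map minimizes every moment, and the Chernoff bound on the upper tail, at every distance. If the variance of $\tk$ depends only on $\|x-y\|$, the first inequality holds at every pair.

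Several tools in the proof are borrowed. The convexity step adapts the lower bound of \citet{odonnell} for locality-sensitive hashing. The inequality between rank, trace and Frobenius norm is the one behind the bounds of \citet{welch} and \citet{alon}. Our decomposition is a two-variable relative of the forward and backward martingales used by \citet{naor}. Applied at the largest scale alone, the rank inequality gives only $(1-e^{-s/2})^2/D$. The sharp constant comes from summing over all scales.

One need not solve \eqref{eq:sde} to come close to the optimum. Let $D=2p$, let $d$ be a power of two, and let $M$ divide $d$. Define $\tphi_M(x)$ as follows, with all random choices independent and shared by all inputs.
\begin{enumerate}
\item Multiply the coordinates of $x$ by random signs and apply the orthogonal Walsh--Hadamard matrix, as in \citet{ailon}. Cut the result into pieces $x^{(1)},\dots,x^{(M)}\in\R^{d/M}$.
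\item Start from the vector $D^{-1/2}(1,\dots,1)$. For $l=1,\dots,M$, pair its coordinates by a uniformly random perfect matching, and rotate the $j$th pair by the angle $w_{l,j}^\top x^{(l)}$, where $w_{l,j}\sim\mathcal N(0,\mathrm{Id})$.
\end{enumerate}
This is a parallel form of the walk of \citet{kac}, with angles linear in the input. Layers of input-dependent rotations also appear in quantum classifiers \citep{perez}.

\begin{proposition}\label{prop:layers}
The map $\tphi_M$ is normalized and exactly unbiased. For $\|x-y\|^2=s$,
\[
V[\tk_M(x,y)]\le\frac{\alpha_1(s)+6s^2/M}{D-1}.
\]
It uses the same $pd$ Gaussian weights and multiplications as RFF, plus $O(MD+d\log d)$ operations.
\end{proposition}
\begin{proof}[Sketch of proof]
The feature vector stays spread over its coordinates, so each layer adds almost the same variance as the diffusion. See Appendix~\ref{app:layers}.
\end{proof}

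When $D$ exceeds $d$, a map can exploit the finite dimension, and ORF with full blocks do better than BRF. The next theorem shows how much can be gained in this way. Let $\mathcal R^*_{d,D}(z)$ be the infimum of $\mathcal R(\tk,z)$ over all feature maps of size $D$ on $\R^d$.

\begin{theorem}[Minimax error in $\R^d$]\label{th:stair}
Fix $z>0$ and an integer $L\ge1$. Let $d,D\to\infty$ with $D=o(d^L)$. Then
\[
\liminf D\,\mathcal R^*_{d,D}(z)\ge\alpha_L(s).
\]
If moreover $D/d^{L-1}\to\infty$, then $\limsup D\,\mathcal R^*_{d,D}(z)\le\beta_L(s)\le2\alpha_L(s)$. For $L=1$, the limit exists and equals $\alpha_1(s)$.
\end{theorem}
\begin{proof}[Sketch of proof]
We iterate the decomposition of Theorem~\ref{th:opt} so that each interaction involves at least $2L$ steps. The kernel itself then contributes only $O(d^{-L})$. The upper bound takes its frequencies from BCH codes, as in the cubature formulas of \citet{kuperberg}, and removes the bias by extrapolation. See Appendix~\ref{app:stair}.
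\end{proof}

If $p$ is a multiple of $d$, Theorem~\ref{th:known} gives $D\,\mathcal R(\tk_{ORF},z)\to\beta_2(s)$. Hence, for $2d\le D=o(d^2)$, \emph{no feature map has asymptotically less than half the risk of ORF}. The possible gain disappears as $z$ grows.

We end with general radial kernels. By \citet{schoenberg38}, the continuous radial positive definite kernels on $\ell^2$ that equal one on the diagonal and vanish at infinity are
\[
k_\mu(x,y):=\int e^{-\lambda\|x-y\|^2/2}\mu(d\lambda),
\]
with $\mu$ a probability measure on $(0,\infty)$. They include the Laplace, Mat\'ern and Cauchy kernels. In the next statement, bias and risk refer to $k_\mu$.

\begin{proposition}\label{prop:radial}
Fix $z>0$ and let $A:=\big(\int\sqrt{\alpha_1(\lambda s)}\,\mu(d\lambda)\big)^2$. Every unbiased map of size $D$ on $\ell^2$ satisfies $\mathcal R(\tk,z)\ge2(\sqrt2-1)A/D$. As $D\to\infty$, there are unbiased maps with $\mathcal R(\tk,z)\le(1+o(1))A/D$.
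\end{proposition}
\begin{proof}[Sketch of proof]
The rank argument applies to any kernel. The upper bound concatenates Brownian blocks with stratified bandwidths. See Appendix~\ref{app:radial}.
\end{proof}

\section{Numerical illustrations}\label{sec:num}

Table~\ref{tab} evaluates the closed formulas above; it reports no experiments. At $z=1$ with $1\ll D\ll d$, BRF match the variance of RFF or ORF with $34\%$ fewer features, and no map saves more. At the same distance with $2d\le D\ll d^2$, the risk of any map is at least about $0.6$ times that of ORF.

\begin{table}[ht]
\centering
\caption{Limits of $D$ times the risk.}\label{tab}
\medskip
\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{$1\ll D\ll d$}&\multicolumn{2}{c}{$2d\le D\ll d^2$, full blocks}\\
$z$&RFF and ORF ($\beta_1$)&BRF, optimal ($\alpha_1$)&ORF ($\beta_2$)&lower bound ($\alpha_2$)\\ \hline
0.5&0.0489&0.0265&0.000254&0.000133\\
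1&0.400&0.264&0.0317&0.0190\\
1.5&0.800&0.657&0.267&0.191\\
2&0.964&0.908&0.671&0.567\\
3&1.000&0.999&0.990&0.979\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

On Hilbert space, the Gaussian kernel has a minimum-variance map among normalized unbiased ones, and for $D>2$ it is built from non-commuting rotations. In finite dimension, the optimal constant drops each time $D$ passes a power of $d$. Two cases remain unresolved. For $L\ge2$ we do not know where the minimax constant lies between $\alpha_L$ and $\beta_L$, and we do not determine it in the critical regimes $D\asymp d^L$. Our results concern individual kernel values, and their effect on learning error is a separate question.

\appendix

\section{Proof of Theorem~\ref{th:brf}}\label{app:brf}

The series defining $B^x$ converges in $L^2$ to a Brownian motion, so the linear equation \eqref{eq:sde} has a unique strong solution. Our normalization gives $(dB^x)^\top dB^y=(x^\top y)\,\mathrm{Id}\,dt$. Put $c_t:=(X^x_t)^\top X^y_t$. It\^o's formula and skew-symmetry yield
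\[
dc_t=(X_t^x)^\top dB_t^{y-x}X_t^y-\frac s2\,c_t\,dt,\qquad c_0=1 .
\]
Taking $y=x$ shows that $\|X^x_t\|=1$. For unit vectors $u,v$ we have $\sum_{i<j}(u_iv_j-u_jv_i)^2=1-(u^\top v)^2$. Therefore
\begin{equation}\label{eq:qv}
d\langle c\rangle_t=\frac{s}{D-1}(1-c_t^2)\,dt .
\end{equation}
By \eqref{eq:gegen}, the drift of $G_n(c_t)$ is $-\frac s2\lambda_nG_n(c_t)$. All terms are bounded, so $\E[G_n(c_1)]=e^{-\lambda_ns/2}$. Since $\lambda_1=1$, the map is unbiased. Since $\lambda_2=2D/(D-1)$ and $t^2=\frac1D+(1-\frac1D)G_2(t)$, its variance is $V_D(s)$.

Next, $V_D(0)=0$ and
\[
0\le V_D'(s)=e^{-s}\big(1-e^{-s/(D-1)}\big)\le\frac{se^{-s}}{D-1}=\frac{\alpha_1'(s)}{D-1}.
\]
This gives the monotonicity and the inequality in \eqref{eq:VD}. Finally,
\[
D\,V_D(s)=1-e^{-s}-e^{-s}\int_0^se^{-t/(D-1)}dt
\]
is strictly decreasing in $D$ for $s>0$, and equals $\beta_1(s)$ at $D=2$. \qed

\section{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

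Let $n:=D-1$ and $r_t:=1-c_t\in[0,2]$, so that $Y=r_1/(1-e^{-s/2})$. Fix $\theta<n/2$ and put $\theta':=\theta/(1-e^{-s/2})$. For $0\le\tau\le s$ define
\[
\Delta(\tau):=1-\frac{2\theta'}n(1-e^{-\tau/2})>0,\qquad
U(\tau,r):=\Delta(\tau)^{-n/2}\exp\Big(\frac{\theta'e^{-\tau/2}\,r}{\Delta(\tau)}\Big).
\]
Differentiation gives $U_\tau=\frac{1-r}2U_r+\frac rnU_{rr}$. The process $r_t$ has drift $\frac s2(1-r_t)$, and by \eqref{eq:qv} its quadratic variation is $\frac sn r_t(2-r_t)\,dt$. Hence $U(s(1-t),r_t)$ is bounded and has drift $-\frac s{2n}r_t^2U_{rr}\le0$. It follows that
\[
\E[e^{\theta Y}]=\E[U(0,r_1)]\le U(s,0)=(1-2\theta/n)^{-n/2}.
\]
Markov's inequality with $\theta=\pm n\varepsilon/(2(1\pm\varepsilon))$ bounds the two tails by $\exp(-\frac n2(\pm\varepsilon-\ln(1\pm\varepsilon)))$. In both cases $\pm\varepsilon-\ln(1\pm\varepsilon)\ge\varepsilon^2/2-\varepsilon^3/3$. \qed

\section{A rank inequality along random walks}\label{app:rank}

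Fix $s>0$ and integers $L\ge1$ and $T\ge2L$. Identify $x\in\F_2^d$ with the corresponding point of $\sqrt{s/T}\,\{0,1\}^d\subset\R^d$. A kernel restricted to these points is a $2^d\times2^d$ matrix, and we write $\tr$ for the trace divided by $2^d$. Let $\tau_i$ be the permutation matrix that flips coordinate $i$, and put
\[
P:=\frac1d\sum_i\tau_i,\qquad\partial_i:=\tau_i-P .
\]
These symmetric matrices commute.

Let $\xi_0$ be uniform on $\F_2^d$, and let $\xi_t:=\xi_{t-1}+e_{i_t}$ with independent uniform indices $i_t$. For $t\le T$ we have $\|\xi_0-\xi_t\|^2\le st/T$. Equality holds if $i_1,\dots,i_T$ are distinct, an event of probability at least $1-T^2/(2d)$. For a matrix $K$ define
\[
\|K\|_n^2:=\E[K(\xi_0,\xi_n)^2],\qquad m_K(t):=\E[K(\xi_0,\xi_t)]=\tr(P^tK).
\]

\begin{lemma}\label{lem:orth}
For $1\le u<v\le n$ let $I_{uv}:=(\partial_{i_u}P^{u-1}KP^{n-v}\partial_{i_v})(\xi_u,\xi_{v-1})$. These random variables are pairwise orthogonal, and $\|K\|_n^2\ge\sum_{u<v}\E[I_{uv}^2]$.
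\end{lemma}
\begin{proof}
Put $F_{u,v}:=(P^uKP^{n-v})(\xi_u,\xi_v)$ for $0\le u\le v\le n$. Then
\begin{equation}\label{eq:mixed}
I_{uv}=F_{u-1,v}-F_{u,v}-F_{u-1,v-1}+F_{u,v-1},
\end{equation}
and telescoping gives
\begin{equation}\label{eq:tele}
K(\xi_0,\xi_n)=\sum_{u<v}I_{uv}+\sum_{t=1}^nF_{t-1,t}-\sum_{t=1}^{n-1}F_{t,t}.
\end{equation}
Because $\xi_0$ is uniform, $i_u$ is independent of $(\xi_t)_{t\ge u}$. Also $i_v$ is independent of $(\xi_t)_{t\le v-1}$. Since $\sum_i\partial_i=0$, the variable $I_{uv}$ is orthogonal to every function of $(\xi_t)_{t\ge u}$ and to every function of $(\xi_t)_{t\le v-1}$.

As $u\le v-1$, each term of the last two sums in \eqref{eq:tele} is of one of these two kinds. So is $I_{u'v'}$ when $u'>u$ or $v'<v$, and two distinct pairs satisfy one of these conditions after possibly exchanging their roles. Pythagoras' theorem finishes the proof.
\end{proof}

\paragraph{Squares and patterns.}
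A \emph{square} is a set of integer pairs $(t-h,t]\times(t,t+h]$ with $h\ge1$. To an interval $J$ of $n$ integers we attach a family $\mathcal Q(J)$ of squares. It is empty if $n\le1$. Otherwise, let $J'$ consist of the first $\lfloor n/2\rfloor$ elements of $J$ and $J''$ of the next $\lfloor n/2\rfloor$, and set
\[
\mathcal Q(J):=\{J'\times J''\}\cup\mathcal Q(J')\cup\mathcal Q(J'').
\]
These squares are disjoint. By induction they cover all but at most $n\log_2n$ of the pairs $u<v$ in $J$. If $n$ is a power of two, there are $n-1$ squares and they cover every pair.

A \emph{pattern} $\pi$ consists of integers
\[
0=u_0<u_1<\dots<u_{L-1}<v_{L-1}<\dots<v_1<v_0=T+1
\]
and a square $(t-h,t]\times(t,t+h]$ in $\mathcal Q(\{u_{L-1}+1,\dots,v_{L-1}-1\})$. The set $\Pi$ of patterns does not depend on $d$. For a pattern put
\[
a:=t-h-(L-1),\qquad b:=T-t-h-(L-1).
\]
For $\omega=(l_1,\dots,l_{L-1},j_1,\dots,j_h)\in\{1,\dots,d\}^{L-1+h}$ put
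\[
A_\omega:=\partial_{l_1}\cdots\partial_{l_{L-1}}(\tau_{j_1}\cdots\tau_{j_h}-P^h).
\]
With $\xi,\omega,\omega'$ independent and uniform, define
\begin{align*}
Z_\pi(K)&:=(A_\omega P^aKP^bA_{\omega'})(\xi,\xi),& S(K)^2&:=\sum_{\pi\in\Pi}\E[Z_\pi(K)^2],\\
\theta_\pi(K)&:=\tr\big((\mathrm{Id}-P^2)^{L-1}(\mathrm{Id}-P^{2h})P^{a+b}K\big),&\Theta(K)^2&:=\sum_{\pi\in\Pi}\theta_\pi(K)^2.
\end{align*}
Both $S$ and $\Theta$ are seminorms.

\begin{lemma}\label{lem:rank}
Every matrix $K$ satisfies $S(K)\le\|K\|_T$. If $K$ has rank at most $D$, then $\Theta(K)\le\sqrt D\,S(K)$.
\end{lemma}
\begin{proof}
The indices $i_u$, $i_v$ and the pair $(\xi_u,\xi_{v-1})$ are independent. So Lemma~\ref{lem:orth} reads
\begin{equation}\label{eq:peel}
\|K\|_n^2\ge\sum_{1\le u<v\le n}\E_{i,j}\,\|\partial_iP^{u-1}KP^{n-v}\partial_j\|^2_{v-u-1},
\end{equation}
with $i,j$ independent and uniform. Alternatively, we may group the $I_{uv}$ into disjoint squares. By \eqref{eq:mixed}, their sum over a square is $F_{t-h,t+h}-F_{t,t+h}-F_{t-h,t}+F_{t,t}$. By orthogonality,
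\begin{equation}\label{eq:squares}
\|K\|_n^2\ge\sum_{\mathcal Q(\{1,\dots,n\})}\E\Big[\big((\tau_{j_1}\cdots\tau_{j_h}-P^h)P^{t-h}KP^{n-t-h}(\tau_{j'_1}\cdots\tau_{j'_h}-P^h)\big)(\xi,\xi)^2\Big],
\end{equation}
where $\xi$ and all the indices are independent and uniform. Start from $n=T$, apply \eqref{eq:peel} $L-1$ times, and then apply \eqref{eq:squares} to each term. The resulting terms are exactly the $\E[Z_\pi(K)^2]$. This proves the first claim.

An $N\times N$ matrix $W$ of rank at most $D$ satisfies $(\sum_iW_{ii})^2\le D\sum_{i,j}W_{ij}^2$, because the absolute value of its trace is at most the sum of its singular values. After division by $N^2$, the squared mean of the diagonal is at most $D$ times the mean square of all entries.

For fixed $\xi$, the values of $Z_\pi(K)$ form a matrix of rank at most $D$, indexed by $(\omega,\omega')$. Averaging over $\xi$ and using Jensen's inequality gives
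\[
D\,\E[Z_\pi(K)^2]\ge\big(\E_\omega\tr(A_\omega P^aKP^bA_\omega)\big)^2=\big(\tr(\E_\omega[A_\omega^2]P^{a+b}K)\big)^2 .
\]
Since $\tau_i^2=\mathrm{Id}$, we have $\E_\omega[A_\omega^2]=(\mathrm{Id}-P^2)^{L-1}(\mathrm{Id}-P^{2h})$. The right-hand side is therefore $\theta_\pi(K)^2$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $k$ be any kernel, and let $\tk$ be a feature map of size $D$ with $\varepsilon^2:=\mathcal R(\tk,z)<\infty$. Then
\begin{equation}\label{eq:master}
\Theta(k)\le\sqrt D\,\big(\varepsilon+S(k)\big)+2^L\sqrt{|\Pi|}\;\varepsilon .
\end{equation}
If $\tk$ is unbiased, the last term can be omitted.
\end{lemma}
\begin{proof}
Here $\E$ refers to the randomness of the map. We have $\E\|\tk-k\|_T^2\le\varepsilon^2$. By convexity and Lemma~\ref{lem:rank},
\[
\Theta(\E\tk)\le\E\,\Theta(\tk)\le\sqrt D\,\E\,S(\tk)\le\sqrt D\,\big(\E\|\tk-k\|_T+S(k)\big)\le\sqrt D\,(\varepsilon+S(k)).
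\]
Since $a+b+2h+2(L-1)=T$, each $\theta_\pi(K)$ is a combination of $m_K(0),\dots,m_K(T)$, with coefficients of total absolute value at most $2^L$. For $K=\E\tk-k$, each of these means is at most $\varepsilon$ in absolute value. Hence $\Theta(\E\tk-k)\le2^L\sqrt{|\Pi|}\,\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $k$ be the Gaussian kernel, and let $d\to\infty$ with $s,L,T$ fixed. Then $S(k)^2=O(d^{-L})$, and $\Theta(k)$ has a limit $\Theta_T$. Moreover, $\Theta_T^2\to\alpha_L(s)$ as $T\to\infty$. If $L=1$ and $T$ is a power of two, then $\Theta_T^2\ge(1-1/T)\alpha_1(s)$.
\end{lemma}
\begin{proof}
Let $\rho:=e^{-s/(2T)}$, and let $w\in\{\pm1\}^d$ have independent coordinates of mean $\rho$. With $\chi_w(x):=\prod_iw_i^{x_i}$, we have $k(x,y)=\E_w[\chi_w(x)\chi_w(y)]$ on the cube. Also $\tau_i\chi_w=w_i\chi_w$ and $P\chi_w=\bar w\chi_w$, where $\bar w$ is the average of the $w_i$. Thus $Z_\pi(k)=\E_w[g_\omega(w)g_{\omega'}(w)\bar w^{a+b}]$, where
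\[
g_\omega(w):=(w_{j_1}\cdots w_{j_h}-\bar w^h)\prod_{r=1}^{L-1}(w_{l_r}-\bar w).
\]
Let $w'$ be an independent copy of $w$, and put $c:=w^\top w'/d$. Then
\[
\E_\omega[g_\omega(w)g_\omega(w')]=(c-\bar w\bar w')^{L-1}\big(c^h-(\bar w\bar w')^h\big),
\]
and so
\[
\E[Z_\pi(k)^2]=\E_{w,w'}\Big[\big(\E_\omega[g_\omega(w)g_\omega(w')]\big)^2(\bar w\bar w')^{a+b}\Big]\le h^2\,\E[(c-\bar w\bar w')^{2L}].
\]
Each of $c-\rho^2$, $\bar w-\rho$ and $\bar w'-\rho$ is an average of $d$ independent bounded centered variables. The last expectation is therefore $O(d^{-L})$.

Next, $m_k(t)\to\rho^t$ for $t\le T$. With $q:=1-\rho^2\le s/T$, this gives
\[
\theta_\pi(k)^2\to q^{2L-2}\big(1-(1-q)^h\big)^2(1-q)^{a+b}.
\]
Mark each of $1,\dots,T$ independently with probability $q$. The limit above is the probability that $(t-h,t]$ and $(t,t+h]$ both contain a mark, and that the marks outside them are exactly the $u_r$ and $v_r$ with $1\le r<L$.

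Equivalently, there are at least $2L$ marks, the first $L-1$ are the $u_r$, the last $L-1$ are the $v_r$, and the $L$th marks from the left and from the right form a pair in the square. These events are disjoint for distinct patterns. Their union is the event of at least $2L$ marks, except when that pair is not covered by a square. The exception has probability at most $q^{2L}T^{2L-2}\cdot T\log_2T$. Hence
\[
0\le\Pr(\mathrm{Bin}(T,q)\ge2L)-\Theta_T^2\le s^{2L}\,\frac{\log_2T}{T}.
\]
Since $Tq\to s$, we obtain $\Theta_T^2\to\alpha_L(s)$. If $L=1$ and $T$ is a power of two, there is no exception, and
\[
\Theta_T^2=1-e^{-s}-T(e^{s/T}-1)e^{-s}=e^{-s}\sum_{n\ge2}\frac{s^n}{n!}(1-T^{1-n})\ge\Big(1-\frac1T\Big)\alpha_1(s).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

We use only the restriction of $\tk$ to the cube of Appendix~\ref{app:rank}, and the error terms in $d$ do not depend on the map. The proof therefore also covers sequences of maps on $\R^d$.

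\paragraph{Part (i).}
Let $T$ be even, and put $K_n(x,y):=\E[G_n(\tk(x,y))]$. This matrix is positive semidefinite with unit diagonal. Diagonalizing $P$, we can write $m_{K_n}(t)=\tr(P^tK_n)=\int\eta^t\,\nu_n(d\eta)$ for a probability measure $\nu_n$ on $[-1,1]$. Thus $m_{K_n}(2)\ge0$, and Jensen's inequality gives
\[
m_{K_n}(T)\ge m_{K_n}(2)^{T/2}.
\]
By \eqref{eq:gegen}, $G_n(t)\ge1-\lambda_n(1-t)$. Unbiasedness and $m_k(2)\ge e^{-s/T}$ then give $m_{K_n}(2)\ge1-\lambda_ns/T$.

Now $|f|\le f(1)$, and $\|\xi_0-\xi_T\|=z$ outside an event of probability at most $T^2/(2d)$. Therefore
\[
\sup_{\|x-y\|=z}\E[f(\tk(x,y))]\ge\sum_nf_n\,(1-\lambda_ns/T)_+^{T/2}-f(1)\frac{T^2}d .
\]
Let $d\to\infty$ and then $T\to\infty$. By dominated convergence, the right-hand side tends to $\sum_nf_ne^{-\lambda_ns/2}$. By Theorem~\ref{th:brf}, this is the value for BRF. The choice $f(t)=t^2$ gives the bound on the variance.

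\paragraph{Parts (ii) and (iii).}
We may assume that the risk $\varepsilon^2$ is finite. Take $L=1$ and $T\ge2$ a power of two, so that $|\Pi|=T-1$. Let $d\to\infty$ in \eqref{eq:master} and use Lemma~\ref{lem:gauss}.

In the unbiased case we get $D\varepsilon^2\ge(1-1/T)\alpha_1(s)$. Letting $T\to\infty$ and using \eqref{eq:VD} proves (ii). In general we get
\[
\varepsilon^2\ge\frac{(1-1/T)\,\alpha_1(s)}{(\sqrt D+2\sqrt T)^2}\ge\Big(1-\frac1T-4\sqrt{\frac TD}\Big)\frac{\alpha_1(s)}D .
\]
Choose $D^{1/3}\le T<2D^{1/3}$. Since $1+4\sqrt2<7$, this proves (iii). \qed

\section{Proof of Proposition~\ref{prop:layers}}\label{app:layers}

The unit norm and the operation count follow from the construction. Condition on the signs in the first step. Put $h_l:=\|x^{(l)}-y^{(l)}\|^2$, so that $\sum_lh_l=s$. Let $u,v$ be the vectors of $x,y$ before some layer, and let $u_{[j]},v_{[j]}\in\R^2$ be their parts on the $j$th pair of that layer.

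\paragraph{The vectors stay spread out.}
We claim that at every layer
\begin{equation}\label{eq:flat}
\E\|u\|_4^4\le\frac3{D+2},\qquad \E\sum_j\|u_{[j]}\|^4\le\frac4{D+2},
\end{equation}
and likewise for $v$. Two given coordinates are matched with probability $1/(D-1)$. So the average of $\sum_j\|u_{[j]}\|^4$ over the matching is $\|u\|_4^4+(1-\|u\|_4^4)/(D-1)$. This is affine and non-decreasing in $\|u\|_4^4$, so the first bound implies the second.

The first bound holds initially, because $1/D\le3/(D+2)$. The fourth powers of the coordinates of $r(\cos\vartheta,\sin\vartheta)$ add up to $r^4(3+\cos4\vartheta)/4$. Rotation by a centered Gaussian angle multiplies $\cos4\vartheta$, on average, by a number $\eta\in[0,1]$ that is the same for all pairs. After the layer, the expected sum of fourth powers is therefore
\[
\eta\,\E\|u\|_4^4+(1-\eta)\,\frac34\,\E\sum_j\|u_{[j]}\|^4\le\frac3{D+2}.
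\]
This proves \eqref{eq:flat} by induction.

\paragraph{One layer.}
Let $h:=h_l$, $\sigma:=h_1+\dots+h_{l-1}$ and $c:=u^\top v$. After layer $l$, the inner product is
\[
c'=\sum_j\big(u_{[j]}^\top v_{[j]}\cos\delta_j+\det(u_{[j]},v_{[j]})\sin\delta_j\big),
\]
where the angle differences $\delta_j$ are independent $\mathcal N(0,h)$ variables. Given $u$, $v$ and the matching, the mean of $c'$ is $e^{-h/2}c$. Hence $\E[c]=e^{-\sigma/2}$, and the map is unbiased for every choice of signs.

The variables $\cos\delta_j$ and $\sin\delta_j$ are uncorrelated, with variances $(1-e^{-h})^2/2$ and $(1-e^{-2h})/2$. The conditional variance of $c'$ is thus
\[
\frac{(1-e^{-h})^2}2\sum_j\|u_{[j]}\|^2\|v_{[j]}\|^2+e^{-h}(1-e^{-h})\sum_j\det(u_{[j]},v_{[j]})^2 .
\]
The first sum has expectation at most $4/(D+2)$, by \eqref{eq:flat} and the Cauchy--Schwarz inequality. The second has expectation $(1-\E[c^2])/(D-1)\le(1-e^{-\sigma})/(D-1)$. Consequently
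\[
(D-1)V[c']\le e^{-h}(D-1)V[c]+he^{-h}(1-e^{-\sigma})+2h^2 .
\]
On the other hand, $\alpha_1(\sigma+h)=e^{-h}\alpha_1(\sigma)+he^{-h}(1-e^{-\sigma})+\alpha_1(h)$. By induction, the final variance given the signs is at most $(\alpha_1(s)+2\sum_lh_l^2)/(D-1)$.

Each coordinate of the transformed difference $x-y$ is a Rademacher sum of variance $s/d$, so its fourth moment is at most $3s^2/d^2$. By the Cauchy--Schwarz inequality, $\E[h_l^2]\le3s^2/M^2$. The conditional mean does not depend on the signs, so averaging over them completes the proof. \qed

\section{Proof of Theorem~\ref{th:stair}}\label{app:stair}

\paragraph{Lower bound.}
Fix $T$ and take any sequence of maps with finite risks $\varepsilon^2$. Since $D=o(d^L)$, Lemma~\ref{lem:gauss} gives $\sqrt D\,S(k)\to0$. Since $D\to\infty$, we have $2^L\sqrt{|\Pi|}=o(\sqrt D)$. So \eqref{eq:master} gives $\liminf D\varepsilon^2\ge\Theta_T^2$, and we let $T\to\infty$.

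For $L=1$ the matching upper bound is \eqref{eq:VD}. From now on $L\ge2$, and all estimates are uniform over $\|x-y\|^2\le s$. Note that $\beta_L$ is increasing, because $\beta_L'(s)=-2e^{-s}\sum_{j\ge2L-1}(-s)^j/j!\ge0$ by Taylor's formula.

\paragraph{One block of frequencies.}
Let $n$ be a large power of two, and let $\mathrm{Tr}$ be the trace from $\F_n$ to $\F_2$. For $a\in\F_n^{L-1}$ and $t\in\F_n$ put
\[
c_a(t):=(-1)^{\mathrm{Tr}(a_1t+a_2t^3+\dots+a_{L-1}t^{2L-3})}.
\]
Call $E\subset\F_n$ \emph{null} if $\sum_{t\in E}t^{2i-1}=0$ for $1\le i<L$. The average of $\prod_{t\in E}c_a(t)$ over $a$ is $1$ if $E$ is null, and $0$ otherwise. If $E$ is null and has even size, then by squaring, its power sums of orders $0,\dots,2L-2$ all vanish. By the Vandermonde determinant, either $E$ is empty or $|E|\ge2L$.

The bound of \citet{carlitz} states that $|\sum_t(-1)^{\mathrm{Tr}f(t)}|\le(\deg f-1)\sqrt n$ for a polynomial $f$ of odd degree. Hence $j\ge2L$ independent uniform elements satisfy the null equations with probability
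\[
\E_a\big[(\E_tc_a(t))^j\big]\le n^{1-L}+(2L/\sqrt n)^{2L}=(1+o(1))\,n^{1-L}.
\]
For $j\le n^{1/3}$ these elements are distinct with probability $1-o(1)$. So a uniform subset of size $j\in[2L,n^{1/3}]$ is null with probability at most $(1+o(1))n^{1-L}$, uniformly in $j$.

Let $\zeta\in\R^{\F_n}$ satisfy $\|\zeta\|^2\le s$ and $\max_t\zeta_t^2\le\eta$. Take independent uniform signs $\sigma_t$ and a uniform permutation $\varpi$ of $\F_n$. Expanding a product of complex exponentials gives
\[
W(\zeta):=\E_a\cos\Big(\sum_t\sigma_tc_a(t)\zeta_{\varpi(t)}\Big)
=\sum_{E\text{ null},\ |E|\text{ even}}(-1)^{|E|/2}\prod_{t\in E}\sigma_t\sin\zeta_{\varpi(t)}\prod_{t\notin E}\cos\zeta_{\varpi(t)} .
\]
Thus $\E[W(\zeta)]=\prod_t\cos\zeta_t$. The variance of $W(\zeta)$ is the probability that a random set $E$ is null, even and non-empty, where, given $\varpi$, each $t$ belongs to $E$ independently with probability $\sin^2\zeta_{\varpi(t)}$.

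Given its size, $E$ is uniform. Also $\Pr(|E|\ge j)\le s^j/j!$, so sizes above $n^{1/3}$ contribute $o(n^{1-L})$. By \citet{lecam}, $|E|$ is within total variation distance $\sum_t\sin^4\zeta_t\le s\eta$ of a Poisson variable whose mean is at most $s$. Therefore
\begin{equation}\label{eq:block}
V[W(\zeta)]\le n^{1-L}\big(\beta_L(s)/2+s\eta+o(1)\big).
\end{equation}

\paragraph{Removing the bias.}
Fix an integer $B\ge2$. For $1\le m\le L$ let $\gamma_m:=\prod_{m'\ne m}(1-B^{m'-m})^{-1}$, the Lagrange weights at $0$ for the nodes $B^{-1},\dots,B^{-L}$. Then
\[
\sum_m\gamma_m=1,\qquad \sum_m\gamma_mB^{-mj}=0\quad(1\le j<L),
\]
and $\Gamma:=\sum_m|\gamma_m|\to1$ as $B\to\infty$.

Let $O$ be a Haar orthogonal matrix, and put $\delta:=O(x-y)$ and $\eta:=\max_i\delta_i^2$. Then $\E[\eta^{2L}]\le d\,\E[\delta_1^{4L}]=O(d^{1-2L})$. Let $n$ be the least power of two with $n\ge B^Ld$. Form $\zeta^{(m)}\in\R^n$ from $B^m$ copies of $B^{-m/2}\delta$, padded with zeros. Let $\bar W_m$ be the average of
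\[
r_m:=\big\lfloor|\gamma_m|D/(2\Gamma n^{L-1})\big\rfloor
\]
copies of $W(\zeta^{(m)})$ with independent signs and permutations, and set $\tk(x,y):=\sum_m\gamma_m\bar W_m$. This is a signed combination of at most $D/2$ cosines of linear forms in $x-y$, so it is a feature map of size $D$. Since $D/d^{L-1}\to\infty$, every $r_m$ tends to infinity, and \eqref{eq:block} gives
\[
\E\big[V[\tk(x,y)\mid O]\big]\le\Gamma^2\,\frac{\beta_L(s)+o(1)}D .
\]

It remains to bound the conditional bias. The function $g(u):=u^{-1}\ln\cos\sqrt u$ is analytic for $|u|<\pi^2/4$, with $g(0)=-1/2$. So $f(t):=\exp(\sum_i\delta_i^2g(t\delta_i^2))$ is analytic and bounded by $e^{Cs}$ on $|t|\le1/\eta$, and $f(0)=k(x,y)$. If $\eta\le1/2$, then $\E[\bar W_m\mid O]=f(B^{-m})$. By Cauchy's estimate, the $j$th Taylor coefficient of $f$ is at most $e^{Cs}\eta^j$ in absolute value. The weights cancel the orders $1,\dots,L-1$, so
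\[
\big|\E[\tk(x,y)\mid O]-k(x,y)\big|=O(\eta^L).
\]
For $\eta>1/2$ the same estimate holds because the left-hand side is at most $\Gamma+1$. Its mean square is $O(d^{1-2L})=o(1/D)$. Thus $\limsup D\,\mathcal R^*_{d,D}(z)\le\Gamma^2\beta_L(s)$, and we let $B\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:radial}}\label{app:radial}

\paragraph{Lower bound.}
Write $\kappa(\sigma):=\int e^{-\lambda\sigma/2}\mu(d\lambda)$. Apply Lemma~\ref{lem:master} to $k_\mu$, with $L=1$ and $T=2^J$. The seminorm $S$ vanishes on constant matrices, so $S(k_\mu)\le\|k_\mu-\kappa(s)\|_T\to0$ as $d\to\infty$. For $0\le j<J$ there are $2^j$ squares of side $T/2^{j+1}$, and for each of them $\theta_\pi(k_\mu)\to\kappa(s-2^{-j}s)-\kappa(s)$. Letting $d\to\infty$ and then $J\to\infty$ gives
\[
D\,\mathcal R(\tk,z)\ge\Big\|\int a(\lambda s)\,\mu(d\lambda)\Big\|^2,\qquad
a(\sigma):=\Big(2^{j/2}e^{-\sigma/2}\big(e^{\sigma/2^{j+1}}-1\big)\Big)_{j\ge0}.
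\]
By Lemma~\ref{lem:gauss}, $\|a(\sigma)\|^2=\alpha_1(\sigma)$.

The sequence $2^{j/2}a_j(\sigma)$ is positive and non-increasing. Hence $a(\sigma)$ is a non-negative combination of the vectors $a^{(n)}:=(2^{-j/2}\mathbf 1_{j\le n})_{j\ge0}$ with $0\le n\le\infty$. The vector $b:=a^{(0)}+a^{(\infty)}/\sqrt2$ satisfies $\|b\|^2=2+\sqrt2$ and
\[
b^\top a^{(n)}=1+\|a^{(n)}\|^2/\sqrt2\ge2^{3/4}\|a^{(n)}\| .
\]
By the triangle inequality, $b^\top a(\sigma)\ge2^{3/4}\sqrt{\alpha_1(\sigma)}$. Integrating and applying the Cauchy--Schwarz inequality, we get
\[
D\,\mathcal R(\tk,z)\ge\frac{2^{3/2}}{2+\sqrt2}\,A=2(\sqrt2-1)A .
\]

\paragraph{Upper bound.}
Let $D_0:=\lfloor D^{1/3}\rfloor$, $n:=\lfloor D/D_0\rfloor$ and $\delta:=D^{-1/12}$. Put $g(\lambda):=\sqrt{\alpha_1(\lambda s)}+\delta$ and $Z:=\int g\,d\mu=\sqrt A+\delta$. For $i\le n$, let $\Lambda_i$ be the quantile of the probability measure $g\mu/Z$ at an independent uniform point of $((i-1)/n,i/n)$. With independent Brownian maps $\tk_i$ of size $D_0$, define
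\[
\tk(x,y):=\sum_{i=1}^n\frac Z{n\,g(\Lambda_i)}\,\tk_i\big(\sqrt{\Lambda_i}\,x,\sqrt{\Lambda_i}\,y\big).
\]
This map is unbiased and has size at most $D$.

Let $\sigma:=\|x-y\|^2\le s$. By \eqref{eq:VD}, the variance given the $\Lambda_i$ is at most $Z^2/(n(D_0-1))$. The function $e^{-\lambda\sigma/2}/g(\lambda)$ is decreasing in $\lambda$, with values in $[0,1/\delta]$. Its oscillations on the $n$ strata therefore add up to at most $1/\delta$, and the conditional mean has variance at most $Z^2/(n\delta)^2=o(1/D)$. The two contributions total at most $(1+o(1))A/D$. \qed

\end{document}
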